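\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PA}{P_{\mathcal{A}}}
\DeclareMathOperator{\Ex}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rt}{root}
\DeclareMathOperator{\spl}{split}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\begin{document}

\title{Solving Symmetric Cone Problems in Matrix Multiplication Time\\ by Projection and Rescaling}
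\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a projection and rescaling method for the feasibility problem with $m$ linear equations over an arbitrary symmetric cone of dimension $d$. It finds an interior solution of the problem or of its alternative, or proves that neither has a solution with all eigenvalues in $[\varepsilon,1]$. It rescales $O(\log(d/\varepsilon))$ times, and its basic procedure takes $O(d^2\log^5 d)$ expected operations, which is nearly the number of entries of a projection matrix. We count exact real arithmetic operations and square roots, and let $\omega\in(2,3]$ be any exponent such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. The total cost is (i) $O(d^\omega\log(d/\varepsilon))$ in expectation for every symmetric cone, (ii) $O(d^\omega\log(d/\varepsilon))$ deterministically for the nonnegative orthant and for products of second-order cones, and (iii) $\tilde O((m^{\omega-1}n^2+n^4)\log(n/\varepsilon))$ in expectation for the semidefinite cone of order $n$. The bounds carry over to the approximate solution of conic programs with a bounded optimal pair. To our knowledge, matrix multiplication time for every such $\omega$ had been attained only for the orthant, by a randomized method of Jiang, Kyng and Z\"ocklein (2026). Bound (iii) is polynomially smaller than the interior-point bounds of Jiang et al.\ (2020) and Huang et al.\ (2022) when $m=n^a$ with $3/2<a<2$.
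\end{abstract}

\section{Introduction}

Let $\K=\K_1\times\dots\times\K_p$ be a product of simple symmetric cones in a space $\EE$ of dimension $d$. Let $r$ be its rank, $r_{\max}$ the largest rank of a factor, and $\A:\EE\to\RR^m$ a surjective linear map with $1\le m<d$. We study the pair of alternative problems
\[
\begin{array}{lllll}
{\rm P}(\A) & \mbox{find} & x\in\inte\K & \mbox{s.t.} & \A(x)=0,\\[2pt]
{\rm D}(\A) & \mbox{find} & s\in\K\setminus\{0\} & \mbox{s.t.} & s\in\range\A^*.
\end{array}
\]
For $0<\varepsilon\le1$, a solution of either problem is \emph{$\varepsilon$-feasible} if all its eigenvalues lie in $[\varepsilon,1]$.

Chubanov's method \cite{Chubanov} treats the nonnegative orthant by alternating two tasks. The \emph{main algorithm} computes the orthogonal projection $\PA$ onto $\ker\A$. The \emph{basic procedure} uses $\PA$ to find a solution or a cut, after which the main algorithm rescales the problem. Roos \cite{Roos} sharpened the cut. The method was carried over to second-order cones by Kitahara and Tsuchiya \cite{KT}, and to symmetric cones by Pe\~na and Soheili \cite{PS}, Louren\c{c}o et al.\ \cite{LKMT}, and Kanoh and Yoshise \cite{KY}. The last paper compares the total costs of these methods, with particular attention to the orthant, products of second-order cones and the semidefinite cone. Its bound allows $O(r\log(1/\varepsilon))$ rescalings. Each is charged $O(m^2d)$ operations for the projection, plus polynomially many applications of $\PA$ and spectral decompositions.

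How much more than \emph{one} projection does the whole problem cost? For linear programming, this question has driven the work on solving problems ``in matrix multiplication time'' \cite{CLS,vdB,JSWZ}. Those bounds contain terms such as $d^{2+1/6}$ or $d^{2+1/18}$, which do not improve with faster matrix multiplication. Jiang, Kyng and Z\"ocklein \cite{JKZ} recently removed these terms with a randomized long-step interior-point method. Such terms remain in the deterministic bound for the orthant \cite{vdB} and in the bound for second-order cones \cite{WY}. For the semidefinite cone of order $n$, the bound of \cite{HJSTZ} contains $n^{4.5}$, which is of order $d^{9/4}$. For general products of cones, the standard bound is $O(\sqrt r)$ Newton systems per digit of accuracy \cite{SA}.

The purpose of this paper is to show that a method of Chubanov's type attains matrix multiplication time on every symmetric cone. An \emph{operation} is an exact real arithmetic operation, a comparison, a square root, or the drawing of a random bit. Each factor of $\K$ is given in its standard representation, and $\A$ is given as a dense matrix. We fix any $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. The symbol $\tilde O$ hides powers of $\log d$.

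\begin{theorem}\label{thm:rand}
For every symmetric cone $\K$, a randomized algorithm returns a solution of ${\rm P}(\A)$, a solution of ${\rm D}(\A)$ in $\inte\K$, or the conclusion that neither problem has an $\varepsilon$-feasible solution. Its answer is always correct, and its expected number of operations is
\[
O\Bigl(\bigl(m^{\omega-1}d\log(2d/m)+d^2\log^5 d\bigr)\log(d/\varepsilon)\Bigr).
\]
In particular, this number is $O(d^\omega\log(d/\varepsilon))$.
\end{theorem}

\begin{theorem}\label{thm:det}
A deterministic algorithm performs the same task in
\[
O\Bigl(\bigl(m^{\omega-2}d^2+r_{\max}d^2\log^{5/2} d\bigr)\log(d/\varepsilon)\Bigr)
\]
operations. This is $O(d^\omega\log(d/\varepsilon))$ for every product of half-lines and second-order cones.
\end{theorem}

Forming $\A\A^*$ by blocks costs $O(m^{\omega-1}d)$. Thus, when $m^{\omega-1}\ge d$, Theorem \ref{thm:rand} solves the problem for the usual price of one projection, up to logarithmic factors. With classical matrix multiplication, the condition is $m\ge\sqrt d$. Neither algorithm computes an eigenvalue. Corollary \ref{cor:opt} transfers both theorems to optimization.

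The closest earlier work is \cite{JKZ}. From it we take the plan of computing logarithmically many projection matrices and spending $\tilde O(d^2)$ operations on mirror descent after each. We also take the parametrization of a primal--dual pair by $x-s$, and our identity (\ref{eq:id}) is a form of the co-coercivity used there. The inner solver of \cite{JKZ} returns to the central path with high accuracy. It takes $\tilde O(d^2)$ coordinate steps, which data structures make cheap. This exploits the separability of the orthant, whereas in a matrix cone a change in one entry of $x-s$ changes all entries of $x$ and $s$. Our method differs in three ways.
\begin{itemize}
\item It never recenters. It needs only two cone inequalities, which we call a \emph{two-sided cut}. They follow from a constant bound on the largest absolute eigenvalue of an \emph{averaged} residual.
\item This weaker goal is reached in $\tilde O(d)$ steps, so each step may touch the whole vector. The steps are those of the $p$-norm perceptron \cite{GLS}, a form of mirror descent \cite{NY}, taken along random directions whose projections are computed in advance.
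\item Weighting each factor by its dimension divided by its rank makes the number of steps independent of the shape of the cone. It also allows factors of high rank to be updated rarely.
\end{itemize}
The deterministic algorithm replaces the random directions by lazy updates, a device familiar from \cite{CLS,vdB}. Rescaling in many directions at once was used for the orthant in \cite{HR,DVZ}.

Section \ref{sec:eja} collects the facts we need on Euclidean Jordan algebras, and section \ref{sec:cut} introduces two-sided cuts. Sections \ref{sec:bp} and \ref{sec:main} present the basic procedure and the main algorithm. Section \ref{sec:cost} proves the two theorems and compares the bounds with earlier ones. Section \ref{sec:end} discusses their limits.

\section{Euclidean Jordan algebras and trace inequalities}\label{sec:eja}

\subsection{Symmetric cones}

Our reference is \cite{FK}. The space $\EE=\EE_1\times\dots\times\EE_p$ is a Euclidean Jordan algebra with product $\circ$ and identity $e$, and $\K$ is its cone of squares. The simple algebra $\EE_\ell$, called a \emph{block}, has dimension $d_\ell$ and rank $r_\ell$. We write $x_\ell$ for the component of $x$ in $\EE_\ell$.

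Every $x$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$ with a Jordan frame $c_1,\dots,c_r$, and $\tr x=\sum_i\lambda_i$. It lies in $\K$ if and only if all $\lambda_i\ge0$, and in $\inte\K$ if and only if all $\lambda_i>0$. We write $x\succeq y$ for $x-y\in\K$. Put $L(x)y=x\circ y$ and $Q_g=2L(g)^2-L(g^2)$.

We use the weighted inner product
\begin{equation}\label{eq:ip}
\langle x,y\rangle=\sum_{\ell=1}^p\mu_\ell\tr(x_\ell\circ y_\ell),\qquad \mu_\ell=\frac{d_\ell}{r_\ell},\qquad\mbox{so that}\quad\langle e,e\rangle=d .
\end{equation}
For this inner product, $\K$ is self-dual and every $L(x)$ and $Q_g$ is self-adjoint. The adjoint $\A^*$ and the projection $\PA$ refer to (\ref{eq:ip}). Passing to the unweighted trace inner product only multiplies the blocks of a solution of ${\rm D}(\A)$ by the numbers $\mu_\ell$.

\begin{proposition}[{\cite[Chapters II--V]{FK}}]\label{prop:FK}
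\leavevmode
\begin{enumerate}
\item[(i)] For $g\in\inte\K$, we have $Q_g\K=\K$, $Q_ge=g^2$ and $Q_g^{-1}=Q_{g^{-1}}$. Moreover, $(Q_gx)^{-1}=Q_{g^{-1}}x^{-1}$ for $x\in\inte\K$.
\item[(ii)] A Jordan frame determines the Peirce decomposition $\EE=\bigoplus_{i\le j}\EE_{ij}$, which is orthogonal for both inner products. The operator $L(\sum_k\lambda_kc_k)$ acts on $\EE_{ij}$ as multiplication by $(\lambda_i+\lambda_j)/2$. Also $\EE_{ii}=\RR c_i$, and $\tr$ vanishes on $\EE_{ij}$ for $i<j$.
\item[(iii)] The operator trace satisfies $\Tr L(x)=\sum_\ell\mu_\ell\tr x_\ell=\langle e,x\rangle$.
\item[(iv)] Each block is $\RR$, the algebra of a second-order cone, the algebra of real, complex or quaternion Hermitian matrices, or the exceptional algebra of dimension $27$. In particular, $\mu_\ell\ge(r_\ell+1)/2\ge1$.
\end{enumerate}
\end{proposition}

By (iv), classical linear algebra computes a product in $\EE_\ell$, inverts an element of $\inte\K_\ell$, or tests membership in $\inte\K_\ell$ in $O(r_\ell d_\ell)$ operations. With fast multiplication, a product costs $O(r_\ell^{\omega-2}d_\ell)$.

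\subsection{Notation}

Throughout, $q$ is the least power of two such that
\begin{equation}\label{eq:q}
q\ge16\qquad\mbox{and}\qquad 2^q\ge32d^2 .
\end{equation}
Thus $q=O(\log d)$. We denote by $\|x\|_2$, $\|x\|_q$ and $\|x\|_\infty$ the corresponding norms of the vector of eigenvalues of $x$, and put $\|x\|_J=\sqrt{\langle x,x\rangle}$. Since $\mu_\ell\ge1$ and $r^{2/q}\le2$,
\begin{equation}\label{eq:norms}
\|x\|_\infty\le\|x\|_q\le\|x\|_2\le\|x\|_J,\qquad \|x\|_q^2\le2\|x\|_\infty^2 .
\end{equation}
Let $\psi(x)=\frac12\|x\|_q^2$. We write $\Ex$ for expectation. All this notation also applies to a product of some of the blocks.

\subsection{Three inequalities}

The first lemma is the Jordan algebra form of the smoothness of Schatten norms \cite{BCL}.

\begin{lemma}\label{lem:smooth}
The function $\|\cdot\|_q$ is a norm. The gradient of $\psi$ for (\ref{eq:ip}) is given by $\nabla\psi(x)_\ell=\|x\|_q^{2-q}x_\ell^{q-1}/\mu_\ell$, with $\nabla\psi(0)=0$. For all $x,h\in\EE$,
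\begin{equation}\label{eq:smooth1}
\psi(x+h)\le\psi(x)+\langle\nabla\psi(x),h\rangle+\tfrac q2\|h\|_q^2 .
\end{equation}
If $\|h\|_q\le1/q$, then
\begin{equation}\label{eq:smooth2}
\tr (x+h)^q\le\tr x^q+q\tr(x^{q-1}\circ h)+2q^2(1+\tr x^q)\|h\|_q^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $x=\sum_i\lambda_ic_i$, and let $D_k$ be the derivative of $y\mapsto y^k$ at $x$. Then $D_1$ is the identity and $D_{k+1}=L(x^k)+L(x)D_k$. By induction, $D_k$ acts on $\EE_{ij}$ as multiplication by the divided difference $(\lambda_i^k-\lambda_j^k)/(\lambda_i-\lambda_j)$. This number is the mean of $kt^{k-1}$ between $\lambda_i$ and $\lambda_j$. The function $t^{q-2}$ is nonnegative and convex, so $D_{q-1}$ lies between $0$ and $(q-1)L(x^{q-2})$ on each $\EE_{ij}$. Hence $\varphi(x)=\tr x^q$ satisfies
\[
\varphi'(x)[h]=q\tr(x^{q-1}\circ h),\qquad 0\le\varphi''(x)[h,h]\le q(q-1)\tr(x^{q-2}\circ h^2).
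\]
This gives the formula for $\nabla\psi$. It also shows that $\varphi$ is convex, so $\|\cdot\|_q$ is a norm.

Write $h=\sum_j\eta_jc_j'$. The numbers $\tr(c_i\circ c_j')$ form a doubly stochastic matrix. H\"older's inequality with these weights gives
\begin{equation}\label{eq:hess}
\varphi''(x)[h,h]\le q(q-1)\sum_{i,j}\lambda_i^{q-2}\eta_j^2\tr(c_i\circ c_j')\le q(q-1)\|x\|_q^{q-2}\|h\|_q^2 .
\end{equation}
We have $\psi=\frac12\varphi^{2/q}$, and $t^{2/q}$ is concave. So $\psi''(x)[h,h]\le\frac1q\|x\|_q^{2-q}\varphi''(x)[h,h]\le q\|h\|_q^2$ for $x\ne0$. Since $\psi$ is continuously differentiable at $0$ as well, (\ref{eq:smooth1}) follows. Finally, (\ref{eq:smooth2}) follows from Taylor's theorem, (\ref{eq:hess}), and $(\|x\|_q+1/q)^{q-2}\le3\max\{1,\|x\|_q^q\}$.
\end{proof}

\begin{lemma}\label{lem:mart}
Every bounded martingale difference sequence $(n_t)$ in $\EE$ satisfies $\Ex\|\sum_tn_t\|_q^2\le q\sum_t\Ex\|n_t\|_q^2$.
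\end{lemma}

\begin{proof}
Apply (\ref{eq:smooth1}) to each partial sum and the next term. The linear term has mean zero.
\end{proof}

The last lemma is the reason for the weights in (\ref{eq:ip}).

\begin{lemma}\label{lem:signs}
Let $u_1,\dots,u_d$ be any orthonormal basis of $\EE$, and let $\sigma_1,\dots,\sigma_d$ be independent uniform signs. Then $\|\sum_j\sigma_ju_j\|_q^2\le4q$ with probability at least $1-2d\exp(-q)$.
\end{lemma}

\begin{proof}
For every $x$, Proposition \ref{prop:FK}(iii) gives $\langle\sum_ju_j^2,x\rangle=\sum_j\langle u_j,L(x)u_j\rangle=\langle e,x\rangle$. Hence $\sum_ju_j^2=e$. By Proposition \ref{prop:FK}(ii), the operator norm of $L(u)$ is $\|u\|_\infty$, and $L(u^2)-L(u)^2$ is positive semidefinite. Therefore $\|\sum_jL(u_j)^2\|\le\|L(e)\|=1$.

Theorem 4.1 of \cite{Tropp} states that symmetric $d\times d$ matrices $B_j$ with $\|\sum_jB_j^2\|\le1$ satisfy
\[
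\Pr\Bigl(\Bigl\|\sum_j\sigma_jB_j\Bigr\|\ge t\Bigr)\le2d\exp(-t^2/2).
\]
Take $B_j=L(u_j)$ and $t^2=2q$, and use (\ref{eq:norms}).
\end{proof}

\section{Extension of Chubanov's cut to a two-sided cut}\label{sec:cut}

\subsection{Outline of the method}

A \emph{two-sided cut} for $\A$ is a triple $(z,v,g)\in\ker\A\times\range\A^*\times\inte\K$ such that
\begin{equation}\label{eq:cut}
z+\tfrac12e\succeq g^2,\qquad v+\tfrac12e\succeq g^{-2}.
\end{equation}
As in \cite{KY}, a cut is followed by the rescaling $\A\mapsto\A Q_g$, and it bounds a sum of eigenvalues. Indeed, pairing the second inequality with $x\in\ker\A\cap\K$ gives $\langle e,Q_{g^{-1}}x\rangle\le\frac12\langle e,x\rangle$. In the same way, $\langle e,Q_gs\rangle\le\frac12\langle e,s\rangle$ for $s\in\range\A^*\cap\K$. So one rescaling halves the weighted eigenvalue sum of every solution of either problem. Section \ref{sec:main} shows that $O(\log(d/\varepsilon))$ such cuts suffice. Here we reduce the search for a cut to making a residual small.

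\subsection{Obtaining a cut from a residual}

The \emph{residual} of a pair $x,s\in\EE$ is the linear function
\[
f(x,s)=x-\PA(x+s).
\]

\begin{lemma}\label{lem:id}
Let $f=f(x,s)$. Then $x-f\in\ker\A$, $s+f\in\range\A^*$, and
\begin{equation}\label{eq:id}
\langle x-s,f\rangle=\|f\|_J^2-\langle x,s\rangle .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $x-f$ and $s+f$ are the orthogonal projections of $x+s$ onto the two subspaces. Now expand $\langle x-f,s+f\rangle=0$.
\end{proof}

Approximate square roots suffice for our purposes, which is why no spectral decomposition is computed.

\begin{lemma}\label{lem:root}
Let $b\in\inte\K$. With $O(\log(d+\|b\|_\infty))$ products and inversions, one can compute an element $g=\rt(b)\in\inte\K$ that has a Jordan frame in common with $b$ and satisfies $b\preceq g^2\preceq b+\frac14e$.
\end{lemma}

\begin{proof}
Start with $g=(1+\tr b)e$, and repeat $g\leftarrow\frac12(g+b\circ g^{-1})$ until $\tr(g^2-b)\le\frac14$. Every Jordan frame of $b$ is a frame of all the iterates. Let $\eta$ and $\lambda$ be corresponding eigenvalues of $g$ and $b$. One step replaces $\eta^2-\lambda\ge0$ by $(\eta^2-\lambda)^2/(4\eta^2)$, which lies in $[0,(\eta^2-\lambda)/4]$.
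\end{proof}

For $a\in\EE$, define
\[
\spl(a)=\Bigl(\frac{y+a}2,\frac{y-a}2\Bigr),\qquad y=\rt(a^2+4e).
\]
The pair $(x,s)=\spl(a)$ satisfies $x-s=a$. In a Jordan frame of $a$, corresponding eigenvalues of $x$ and $s$ are positive, and their product lies in $[1,2]$. Hence
\begin{equation}\label{eq:pair}
x\in\inte\K,\qquad s\succeq x^{-1},\qquad\langle x,s\rangle\le2d .
\end{equation}
These relations also hold if $\spl$ is applied separately to groups of blocks.

\begin{proposition}\label{prop:avg}
Let $(\bar x,\bar s)$ be a convex combination of pairs satisfying (\ref{eq:pair}), and suppose that $\bar f=f(\bar x,\bar s)$ satisfies $\|\bar f\|_\infty\le\frac14$. Then $(\bar x-\bar f,\ \bar s+\bar f,\ \rt(\bar x))$ is a two-sided cut.
\end{proposition}

\begin{proof}
Write $(\bar x,\bar s)=\sum_t\theta_t(x_t,s_t)$ and $b=\bar x^{-1/2}$, so that $Q_b\bar x=e$. Every $y\in\inte\K$ satisfies $y^{-1}\succeq2e-y$. By Proposition \ref{prop:FK}(i),
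\[
\bar s\succeq\sum_t\theta_tx_t^{-1}=Q_b\sum_t\theta_t(Q_bx_t)^{-1}\succeq Q_b(2e-Q_b\bar x)=\bar x^{-1}.
\]
Let $g=\rt(\bar x)$. Lemma \ref{lem:root} gives $\bar x-\bar f+\frac12e\succeq\bar x+\frac14e\succeq g^2$ and $\bar s+\bar f+\frac12e\succeq\bar x^{-1}\succeq g^{-2}$. The subspace conditions hold by Lemma \ref{lem:id}.
\end{proof}

\section{Basic procedure of the proposed method}\label{sec:bp}

\subsection{Outline of the basic procedure}

The procedure keeps the negative sum $w$ of all past residuals. It chooses the next pair so that $x-s$ is a positive multiple of the gradient of a potential at $w$. By (\ref{eq:id}) and (\ref{eq:pair}),
\begin{equation}\label{eq:drift}
\langle x-s,-f\rangle\le2d-\|f\|_J^2 .
\end{equation}
Thus the potential grows slowly when $f$ is subtracted from $w$, and this forces the average residual to be small.

Computing each residual from the matrix of $\PA$ would cost $O(d^2)$ per step. We give two ways to avoid this. In both, the resulting error is absorbed by the term $-\|f\|_J^2$ in (\ref{eq:drift}).

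\subsection{Update of the randomized scheme}

An \emph{adapted basis} is the union of an orthonormal basis of $\ker\A$ and an orthonormal basis of $\range\A^*$. Let $u_1,\dots,u_d$ be such a basis. Let $N$ be the power of two with $d\le N<2d$, and let $H\in\{\pm1\}^{N\times N}$ be the Walsh--Hadamard matrix. Using the randomized Hadamard transform of \cite{AC}, we draw independent uniform signs $\sigma_j$ and put
\begin{equation}\label{eq:h}
h_i=\sum_{j=1}^dH_{ij}\sigma_ju_j\qquad(i=1,\dots,N).
\end{equation}

\begin{lemma}\label{lem:pool}
All vectors $h_i$ and $\PA h_i$ can be computed in $O(d^2\log d)$ operations. They satisfy $\|h_i\|_J^2=d$ and, for every $f\in\EE$,
\begin{equation}\label{eq:frame}
\frac1N\sum_i\langle h_i,f\rangle h_i=f,\qquad\frac1N\sum_i\langle h_i,f\rangle^2=\|f\|_J^2 .
\end{equation}
With probability at least $7/8$, we have $\|h_i\|_q^2\le4q$ for all $i$.
\end{lemma}

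\begin{proof}
The vector $\PA h_i$ is the sum (\ref{eq:h}) restricted to those $u_j$ that lie in $\ker\A$. So two fast Walsh--Hadamard transforms for each of the $d$ coordinates give all the vectors. Equation (\ref{eq:frame}) follows from $H^\top H=NI$. By Lemma \ref{lem:signs} and (\ref{eq:q}), the last assertion fails with probability at most $4d^2\exp(-q)\le1/8$.
\end{proof}

For a uniformly random $i$, the vector $\langle h_i,f\rangle h_i$ is thus an unbiased estimate of $f=f(x,s)$. It costs only $O(d)$ operations, because
\[
\langle h_i,f(x,s)\rangle=\langle h_i,x\rangle-\langle\PA h_i,x+s\rangle .
\]
Since (\ref{eq:frame}) holds for all $f$, it does not matter that $f$ depends on the signs $\sigma_j$.

Operations in a block of high rank cost more than its dimension, so such a block is updated less often. For $0\le j\le\log_2r_{\max}$, let \emph{class} $j$ consist of the blocks with $2^j\le r_\ell<2^{j+1}$. Let $x^{[j]}$ be the component of $x$ in these blocks. There are at most $q$ classes, and Proposition \ref{prop:FK}(iv) gives
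\begin{equation}\label{eq:class}
2^j\|x^{[j]}\|_q^2\le2^j\|x^{[j]}\|_2^2\le2\|x\|_J^2 .
\end{equation}
Algorithm \ref{alg:rand} uses the parameters $\beta=16q^4$ and $T=2^{10}\beta N$. Each $2^j$ divides $T$.

\begin{algorithm}[H]
\caption{Basic procedure (randomized scheme)}\label{alg:rand}
\begin{algorithmic}[1]
\REQUIRE an adapted basis
\STATE Draw new signs, compute all $h_i$ and $\PA h_i$, and set $w,\bar x,\bar s\leftarrow0$
\FOR{$t=0,\dots,T-1$}
\STATE For each class $j$ such that $2^j$ divides $t$, set $(x^{[j]},s^{[j]})\leftarrow\spl\bigl(\nabla\psi(w^{[j]})/\beta\bigr)$
\STATE $\bar x\leftarrow\bar x+x/T$ and $\bar s\leftarrow\bar s+s/T$
\STATE Draw $i$ uniformly from $\{1,\dots,N\}$ and set $w\leftarrow w-\bigl(\langle h_i,x\rangle-\langle\PA h_i,x+s\rangle\bigr)h_i$
\STATE If $\|w\|_J>16dT$, go back to line 1
\ENDFOR
\STATE If $\|f(\bar x,\bar s)\|_q>1/4$, go back to line 1
\STATE Return the cut of Proposition \ref{prop:avg}
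\end{algorithmic}
\end{algorithm}

\subsection{Termination of the randomized scheme}

\begin{proposition}\label{prop:rand}
Algorithm \ref{alg:rand} returns a two-sided cut after $O(d^2\log^5d)$ expected operations.
\end{proposition}

\begin{proof}
Any output is a two-sided cut by line 8 and Proposition \ref{prop:avg}. Call one pass starting from line 1 an \emph{attempt}. We show that an attempt succeeds with probability greater than $1/2$ and costs $O(d^2\log^5d)$.

Fix signs for which $\|h_i\|_q^2\le4q$ for all $i$, and consider the attempt with line 6 deleted. Let $w_t$ be the value of $w$ at the start of step $t$, and $w_T$ its final value. Let $(x_t,s_t)$ be the pair used in step $t$, and $i_t$ the index drawn. Put
\[
f_t=f(x_t,s_t),\qquad \hat f_t=\langle h_{i_t},f_t\rangle h_{i_t},\qquad n_t=\hat f_t-f_t,\qquad S=\sum_{t<T}\Ex\|f_t\|_J^2 .
\]
All these random variables take finitely many values, and $w_{t+1}=w_t-\hat f_t$.

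\emph{The noise.} The vector $f_t$ is determined before $i_t$ is drawn. By (\ref{eq:frame}), $(n_t)$ is therefore a martingale difference sequence, and $\Ex\|\hat f_t\|_q^2\le4q\Ex\|f_t\|_J^2$. By Minkowski's inequality and (\ref{eq:norms}),
\begin{equation}\label{eq:noise}
\Ex\|n_t^{[j]}\|_q^2\le\Ex\|n_t\|_q^2\le(2\sqrt q+1)^2\Ex\|f_t\|_J^2\le6q\Ex\|f_t\|_J^2 .
\end{equation}

\emph{One period of one class.} Let $I=\{t_0,\dots,t_0+2^j-1\}$, where $2^j$ divides $t_0$. During $I$, the vector $w^{[j]}$ changes by $\Delta=-\sum_{t\in I}(f_t+n_t)^{[j]}$. By (\ref{eq:class}), Lemma \ref{lem:mart} and (\ref{eq:noise}),
\[
\Ex\|\Delta\|_q^2\le2\cdot2^j\sum_{t\in I}\Ex\|f_t^{[j]}\|_q^2+2q\sum_{t\in I}\Ex\|n_t^{[j]}\|_q^2\le(4+12q^2)\sum_{t\in I}\Ex\|f_t\|_J^2 .
\]
For all $t\in I$, we have $\nabla\psi(w_{t_0}^{[j]})=\beta(x_t-s_t)^{[j]}$. Hence (\ref{eq:smooth1}) gives
\[
\Ex\psi(w^{[j]}_{t_0+2^j})-\Ex\psi(w^{[j]}_{t_0})\le\sum_{t\in I}\Bigl(-\beta\Ex\langle(x_t-s_t)^{[j]},f_t^{[j]}\rangle+8q^3\Ex\|f_t\|_J^2\Bigr).
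\]

\emph{The whole attempt.} Sum over all periods of all the at most $q$ classes, and apply (\ref{eq:drift}). Since $8q^4=\beta/2$,
\[
\Ex\sum_j\psi(w_T^{[j]})\le\beta(2dT-S)+\frac\beta2S=2\beta dT-\frac\beta2S .
\]
The left-hand side is nonnegative, and $\|w_T\|_q^2\le\sum_j\|w_T^{[j]}\|_q^2$. It follows that
\[
S\le4dT,\qquad\Ex\|w_T\|_q^2\le4\beta dT .
\]
Now $Tf(\bar x,\bar s)=\sum_tf_t=-w_T-\sum_tn_t$. By Lemma \ref{lem:mart} and (\ref{eq:noise}),
\[
T^2\Ex\|f(\bar x,\bar s)\|_q^2\le8\beta dT+12q^2S\le9\beta dT .
\]
By Markov's inequality, line 8 causes a restart with probability at most $144\beta d/T<1/4$. Furthermore,
\[
\Ex\max_t\|w_t\|_J\le\sum_t\Ex\|\hat f_t\|_J\le\sqrt{dTS}\le2dT .
\]
So line 6 would cause a restart with probability at most $1/8$. Together with Lemma \ref{lem:pool}, an attempt succeeds with probability at least $\frac78\cdot\frac58>\frac12$.

\emph{Cost.} Line 1 costs $O(d^2\log d)$, and lines 4--6 cost $O(d)$ per step. We have $\|\nabla\psi(w^{[j]})\|_\infty\le\|w\|_J$. Hence line 6 keeps every argument of $\rt$, including $\bar x$, bounded by a polynomial in $d$. Since $q$ is a power of two, $\|\cdot\|_q$ is computed by squarings and scalar square roots. By Lemma \ref{lem:root}, an update in line 3 costs $O(r_\ell d_\ell\log d)$ for each block $\ell$ involved. Block $\ell$ is involved at most $2T/r_\ell$ times. The loop therefore costs $O(Td\log d)=O(d^2\log^5d)$. Lines 8 and 9 cost $O(d^2)$, since the adapted basis lets us apply $\PA$ at that price.
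\end{proof}

\subsection{A deterministic scheme and its finite termination}

Algorithm \ref{alg:det} keeps the residual exact and changes the pair $(x,s)$ one block at a time. It moves $w$ with velocity $-f$ for $8$ units of time. Block $\ell$ remembers the value $\hat w_\ell$ that $w_\ell$ had at its last refresh. It is refreshed when $w_\ell$ reaches the boundary of a ball around $\hat w_\ell$, whose radius is smaller for larger $\hat w_\ell$. We put $\gamma=1/(4q^2)$ and $\zeta_\ell=1+\tr\hat w_\ell^q$.

\begin{algorithm}[H]
\caption{Basic procedure (deterministic scheme)}\label{alg:det}
\begin{algorithmic}[1]
\REQUIRE the matrix of $\PA$
\STATE $t\leftarrow0$, \ $w,\hat w,\bar x,\bar s\leftarrow0$, \ $x,s\leftarrow e$, \ $f\leftarrow f(x,s)$
\WHILE{$t<8$}
\STATE Find the largest $\theta\le8-t$ such that $\zeta_\ell\|w_\ell-\theta f_\ell-\hat w_\ell\|_2^2\le\gamma^2$ for all $\ell$
\STATE $t\leftarrow t+\theta$, \ $w\leftarrow w-\theta f$, \ $\bar x\leftarrow\bar x+\theta x/8$, \ $\bar s\leftarrow\bar s+\theta s/8$
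\FOR{each $\ell$ with $\zeta_\ell\|w_\ell-\hat w_\ell\|_2^2=\gamma^2$}
\STATE Refresh block $\ell$: set $\hat w_\ell\leftarrow w_\ell$ and $(x_\ell,s_\ell)\leftarrow\spl(\hat w_\ell^{q-1})$, and recompute $\zeta_\ell$
\STATE Restore $f=f(x,s)$ using the $d_\ell$ columns of $\PA$ that belong to block $\ell$
\ENDFOR
\ENDWHILE
\STATE Return the cut of Proposition \ref{prop:avg}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:det}
Algorithm \ref{alg:det} returns a two-sided cut after $O(r_{\max}d^2\log^{5/2}d)$ operations.
\end{proposition}

\begin{proof}
Consider any finite number of passes through the loop, ending at a time $t_1\le8$. On $[0,t_1]$, regard $w$ as piecewise linear, and $x,s,f,\hat w,\zeta_\ell$ as piecewise constant. At all times, $(x,s)$ satisfies (\ref{eq:pair}), $x-s=\hat w^{q-1}$, and
\begin{equation}\label{eq:ball}
\|w_\ell-\hat w_\ell\|_2\le\gamma/\sqrt{\zeta_\ell}\le1/q .
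\end{equation}
Put $M=\sum_\ell\mu_\ell\zeta_\ell$, and let $M^*$ be its maximum on $[0,t_1]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sum_\ell\mu_\ell\sqrt{\zeta_\ell}\,\|f_\ell\|_2\le\sqrt M\,\|f\|_J .
\end{equation}

\emph{The potential.} Fix $t\le t_1$, and divide $[0,t]$ at the refresh times of block $\ell$. On each resulting interval $I$, the block $w_\ell$ starts at $\hat w_\ell$ and changes by $\Delta=-\int_If_\ell$. By (\ref{eq:ball}),
\[
2q^2\zeta_\ell\|\Delta\|_q^2\le2q^2\gamma\sqrt{\zeta_\ell}\,\|\Delta\|_2\le\frac12\int_I\sqrt{\zeta_\ell}\,\|f_\ell\|_2 .
\]
Apply (\ref{eq:smooth2}) on each interval, multiply by $\mu_\ell$, and sum over intervals and blocks. By (\ref{eq:drift}) and (\ref{eq:CS}),
\[
\langle e,w(t)^q\rangle\le\int_0^t\Bigl(2qd-q\|f\|_J^2+\tfrac12\sqrt M\,\|f\|_J\Bigr).
\]
Since $\frac12\sqrt M\|f\|_J\le\frac q2\|f\|_J^2+\frac M{8q}$ and $t\le8$, we obtain
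\begin{equation}\label{eq:pot}
\langle e,w(t)^q\rangle+\frac q2\int_0^t\|f\|_J^2\le16qd+\frac{M^*}q .
\end{equation}
By (\ref{eq:ball}), $\zeta_\ell\le1+(\|w_\ell\|_q+1/q)^q\le4+3\tr w_\ell^q$. Hence $M\le4d+3\langle e,w^q\rangle$ at all times. With (\ref{eq:pot}), this gives $M^*\le4d+48qd+3M^*/q$. As $q\ge16$, we conclude that $M^*\le60qd$. The right-hand side of (\ref{eq:pot}) is then at most $20qd$, so
\begin{equation}\label{eq:detbounds}
\|w(t)\|_\infty^q\le20qd,\qquad\int_0^{t}\|f\|_J^2\le40d .
\end{equation}

\emph{The number of refreshes.} Let $k_\ell$ count the refreshes of block $\ell$. An interval that ends with a refresh satisfies $\gamma=\sqrt{\zeta_\ell}\|\Delta\|_2\le\int_I\sqrt{\zeta_\ell}\|f_\ell\|_2$. By (\ref{eq:CS}) and (\ref{eq:detbounds}),
\begin{equation}\label{eq:count}
\sum_\ell\mu_\ell k_\ell\le\frac1\gamma\int_0^{t_1}\sqrt M\,\|f\|_J\le4q^2\sqrt{60qd}\,\sqrt{8\cdot40d}\le560\,q^{5/2}d .
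\end{equation}
Every pass that ends before time $8$ refreshes a block. So the loop stops after $O(q^{5/2}d)$ passes.

\emph{Correctness and cost.} By (\ref{eq:q}), $20qd\le4q\,2^{q/2}\le2^q$. Thus (\ref{eq:detbounds}) gives $\|w(8)\|_\infty\le2$. Since $f(\bar x,\bar s)=-w(8)/8$, Proposition \ref{prop:avg} applies.

Line 3 solves one quadratic equation per block, so lines 3--5 cost $O(d)$ per pass. The arguments of $\rt$ are polynomially bounded by (\ref{eq:detbounds}). A refresh therefore costs $O(r_\ell d_\ell\log d+d_\ell d)=O(r_{\max}\mu_\ell d)$, where we used $r_\ell\le\sqrt{2d}$. The claim follows from (\ref{eq:count}).
\end{proof}

\section{Main algorithm of the proposed method}\label{sec:main}

\subsection{Outline of the main algorithm}

The main algorithm computes a fixed number of cuts and rescales after each. It then maps the cuts back to the original problem and adds them with geometric weights.

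\begin{algorithm}[H]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\A$, $\K$ and $\varepsilon$
\STATE $\nu\leftarrow\lfloor\log_4(d/\varepsilon)\rfloor+1$, \ $\A_1\leftarrow\A$, \ $x_{\nu+1},s_{\nu+1}\leftarrow0$
\FOR{$k=1,\dots,\nu$}
\STATE Compute an adapted basis for $\A_k$, or the matrix of $P_{\A_k}$
\STATE Obtain a two-sided cut $(z_k,v_k,g_k)$ for $\A_k$ from Algorithm \ref{alg:rand} or Algorithm \ref{alg:det}, respectively
\STATE $\A_{k+1}\leftarrow\A_kQ_{g_k}$
\ENDFOR
\FOR{$k=\nu,\dots,1$}
\STATE $x_k\leftarrow2^{k-\nu}z_k+Q_{g_k}x_{k+1}$ \ and \ $s_k\leftarrow2^{k-\nu}v_k+Q_{g_k^{-1}}s_{k+1}$
\ENDFOR
\STATE If $x_1\in\inte\K$, return $x_1$. If $s_1\in\inte\K$, return $s_1$
\STATE Otherwise, report that neither problem has an $\varepsilon$-feasible solution
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of the main algorithm}

\begin{lemma}\label{lem:chain}
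We have $x_1\in\ker\A$ and $s_1\in\range\A^*$. Moreover, some $a\in\inte\K$ satisfies
\[
x_1+2^{-\nu}e\succeq a,\qquad s_1+2^{-\nu}e\succeq a^{-1}.
\]
\end{lemma}

\begin{proof}
The map $Q_{g_k}$ sends $\ker\A_{k+1}$ onto $\ker\A_k$, and $Q_{g_k^{-1}}$ sends $\range\A_{k+1}^*$ onto $\range\A_k^*$. Hence $x_k\in\ker\A_k$ and $s_k\in\range\A_k^*$ for all $k$.

Put $a_{\nu+1}=e$ and $a_k=Q_{g_k}a_{k+1}$. We prove $x_k+2^{k-\nu-1}e\succeq a_k$ by downward induction. It holds for $k=\nu+1$. By (\ref{eq:cut}) and $Q_{g_k}e=g_k^2$,
\[
x_k+2^{k-\nu-1}e=2^{k-\nu}\bigl(z_k+\tfrac12e\bigr)+Q_{g_k}x_{k+1}\succeq Q_{g_k}\bigl(x_{k+1}+2^{k-\nu}e\bigr)\succeq a_k .
\]
Since $a_k^{-1}=Q_{g_k^{-1}}a_{k+1}^{-1}$, the same argument gives $s_k+2^{k-\nu-1}e\succeq a_k^{-1}$. Take $a=a_1$.
\end{proof}

\begin{proposition}\label{prop:main}
If ${\rm P}(\A)$ has an $\varepsilon$-feasible solution, then $x_1\in\inte\K$. If ${\rm D}(\A)$ has one, then $s_1\in\inte\K$. Hence the answer of Algorithm \ref{alg:main} is correct.
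\end{proposition}

\begin{proof}
Let $x^*\in\ker\A$ satisfy $\varepsilon e\preceq x^*\preceq e$. Since $\langle x^*,s_1\rangle=0$, Lemma \ref{lem:chain} gives
\[
\varepsilon\|a^{-1}\|_\infty\le\varepsilon\langle e,a^{-1}\rangle\le\langle x^*,a^{-1}\rangle\le2^{-\nu}\langle x^*,e\rangle\le2^{-\nu}d .
\]
Thus $x_1\succeq a-2^{-\nu}e\succeq(2^\nu\varepsilon/d-2^{-\nu})e$. The coefficient is positive because $4^\nu>d/\varepsilon$. The proof for ${\rm D}(\A)$ is symmetric.
\end{proof}

\section{Computational costs}\label{sec:cost}

\subsection{The feasibility problem}

It remains to compute an adapted basis without forming $\PA$. We use the fact that a full QR factorization of an $n\times m$ matrix with $m\le n\le2m$, of any rank, costs $O(m^\omega)$ operations \cite{Schonhage,DDH}. The recursion below is the tree form of QR factorization \cite{DGHL}.

\begin{lemma}\label{lem:basis}
An adapted basis can be computed in $O(m^{\omega-1}d\log(2d/m)+d^2)$ operations.
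\end{lemma}

\begin{proof}
Given $B\in\RR^{n\times m}$ with $n\ge m$, we compute an orthogonal matrix $(V\ \ C)$ and a matrix $R\in\RR^{m\times m}$ with $B=VR$. If $n\le2m$, use a QR factorization.

Otherwise, divide the rows of $B$ into two halves $B_1$ and $B_2$, and recursively compute $(V_i\ \ C_i)$ and $R_i$ for $B_i$. Then factor the $2m\times m$ matrix obtained by stacking $R_1$ and $R_2$. This gives an orthogonal matrix $U$ of order $2m$ and a matrix $R$. The matrix
\[
\bigl(\,\diag(V_1,V_2)\,U\quad\diag(C_1,C_2)\,\bigr)
\]
is orthogonal, and its first $m$ columns $V$ satisfy $B=VR$. The work outside the recursive calls is $O(nm^{\omega-1}+n^2)$. The total is therefore $O(nm^{\omega-1}\log(2n/m)+n^2)$.

Apply this to the matrix $B$ of $\A^*$ in orthonormal coordinates. It has rank $m$, so the columns of $V$ span $\range\A^*$ and those of $C$ span $\ker\A$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:rand} and \ref{thm:det}]
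Algorithm \ref{alg:main} is correct by Proposition \ref{prop:main}, and $\nu=O(\log(d/\varepsilon))$. Line 5 applies $Q_{g_k}$ to $m$ vectors, at a cost of $O(m\,r_{\max}^{\omega-2}d)$. If $r_{\max}\le m$, this is $O(m^{\omega-1}d)$. Otherwise it is $O(r_{\max}^2d)=O(d^2)$. Lines 8 and 10 cost $O(r_{\max}d)$ each.

For Theorem \ref{thm:rand}, the costs of lines 3 and 4 are given by Lemma \ref{lem:basis} and Proposition \ref{prop:rand}. For Theorem \ref{thm:det}, we compute $P_{\A_k}=I-\A_k^*(\A_k\A_k^*)^{-1}\A_k$ with $O((d/m)^2)$ products and one inversion of matrices of order $m$. This costs $O(m^{\omega-2}d^2)$, and Proposition \ref{prop:det} bounds the cost of line 4.
\end{proof}

\subsection{The optimization problem}

Consider the problem
\begin{equation}\label{eq:opt}
\min\ \langle c,x\rangle\qquad\mbox{s.t.}\qquad\A(x)=b,\quad x\in\K .
\end{equation}
An \emph{optimal pair} consists of a feasible $x^*$ and an $s^*\in(c+\range\A^*)\cap\K$ with $\langle x^*,s^*\rangle=0$.

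\begin{corollary}\label{cor:opt}
Let $0<\delta\le1\le R$ be given, and suppose that (\ref{eq:opt}) has an optimal pair with $\|x^*\|_\infty,\|s^*\|_\infty\le R$. Within the bound of either Theorem \ref{thm:rand} or Theorem \ref{thm:det} for $\varepsilon=\delta/(2R)$, one can compute $x$ and $s$ such that
\[
\A(x)=b,\qquad s\in c+\range\A^*,\qquad x,s\succeq-\delta e,\qquad\langle x,s\rangle\le\delta .
\]
In particular, $\langle c,x\rangle\le\langle c,x^*\rangle+\delta(1+dR)$.
\end{corollary}

\begin{proof}
We use a homogeneous primal--dual embedding. Compute a solution $x^\circ$ of $\A(x^\circ)=b$ in $O(m^{\omega-1}d)$ operations. Let $W\subset\EE\times\EE\times\RR^2$ be the subspace of all points $(x+\tau\delta e,\ s+\tau\delta e,\ \tau,\ \kappa)$ such that
\[
x\in\tau x^\circ+\ker\A,\qquad s\in\tau c+\range\A^*,\qquad\kappa=\tau\delta+\tau\langle c,x^\circ\rangle-\langle c,x\rangle-\langle x^\circ,s\rangle .
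\]
For $\tau=1$, we have $\langle x-x^\circ,s-c\rangle=0$, and so $\kappa=\delta-\langle x,s\rangle$. Thus $W$ contains $(x^*+\delta e,s^*+\delta e,1,\delta)$, whose eigenvalues lie in $[\delta,2R]$. By Proposition \ref{prop:main}, Algorithm \ref{alg:main} with $W$ as the kernel finds a point of $W$ in the interior of $\K\times\K\times\RR_+^2$. Dividing it by $\tau$ gives the required $x$ and $s$. Moreover,
\[
\langle c,x-x^*\rangle=\langle s,x-x^*\rangle\le\delta+\delta\langle e,x^*\rangle\le\delta(1+dR).
\]

The codimension of $W$ is not $m$, so we check the cost of lines 3 and 5. The subspace $W$ arises from
\[
\ker\A'\times\range(\A'')^*\times\{0\}\times\RR,\qquad\A'=\A''=\A,
\]
by adjoining one vector and then imposing one linear equation. Rescaling preserves this form. If $g'$ and $g''$ are the first two components of $g_k$, it replaces $\A'$ by $\A'Q_{g'}$ and $\A''$ by $\A''Q_{g''}^{-1}$, and it transforms the vector and the equation. An adapted basis is obtained from those for $\A'$ and $\A''$ by two Householder reflections. The projection matrix is obtained from $P_{\A'}$ and $P_{\A''}$ by two rank-one updates. Both corrections cost $O(d^2)$.
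\end{proof}

\begin{remark}
{\rm
The bound on $s^*$ can be removed by a perturbation. Suppose only that (\ref{eq:opt}) has a minimizer $x^*$ with $\|x^*\|_\infty\le R$. Replace $b$ by $b+\delta\A(e)$, and add a variable $t\ge0$ with $\langle e,x\rangle+t=d(R+2)$. The new feasible set is compact. It contains $x^*+\delta e$ together with its slack, a point whose eigenvalues are at least $\delta$. Hence the new problem has an optimal pair, and its value exceeds the old one by at most $\delta d\|c\|_\infty$. Pairing the dual solution with this interior point bounds its eigenvalues by $2d(R+2)\|c\|_\infty/\delta$. So Corollary \ref{cor:opt} applies to the perturbed problem with a bound polynomial in $d$, $R$, $\|c\|_\infty$ and $1/\delta$.
}
\end{remark}

\subsection{Comparison with existing methods}

Table \ref{tab:cost} lists the costs per digit of accuracy, without logarithmic and subpolynomial factors. Here $C^{\rm sd}$ is the cost of a spectral decomposition, and $\alpha$ is the dual exponent of matrix multiplication. The first row is the bound stated in \cite{KY} for the smooth perceptron scheme.

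\begin{table}[H]
\caption{Costs per digit of accuracy for dense instances (R: randomized)}\label{tab:cost}
\centering
\begin{tabular}{lll}\toprule
Cone & Method & Cost\\ \midrule
any symmetric cone & Kanoh and Yoshise \cite{KY} & $r\,(m^2d+p\,r_{\max}\max\{C^{\rm sd},md\})$\\
 & Theorem \ref{thm:rand} (R) & $m^{\omega-1}d+d^2$\\ \midrule
nonnegative orthant & van den Brand \cite{vdB} & $d^\omega+d^{2.5-\alpha/2}+d^{2+1/6}$\\
 & Jiang, Kyng and Z\"ocklein \cite{JKZ} (R) & $d^\omega$\\
 & Theorem \ref{thm:det} & $m^{\omega-2}d^2$\\ \midrule
$p$ second-order cones & Wei and Ye \cite{WY} & $d^\omega+d^{2.5-\alpha/2}+d^2p^{1/6}$\\
 & Theorem \ref{thm:det} & $m^{\omega-2}d^2$\\ \midrule
semidefinite, order $n$ & Jiang et al.\ \cite{JKLPS} & $\sqrt n\,(mn^2+m^\omega+n^\omega)$\\
 & Huang et al.\ \cite{HJSTZ} & $n^{4.5}+n^{2\omega}$\\
 & Theorem \ref{thm:rand} (R) & $m^{\omega-1}n^2+n^4$\\ \bottomrule
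\end{tabular}
\end{table}

First, take $\omega=3$ and $m\ge\sqrt d$. Up to logarithms, our entire cost per digit is then $m^2d$. This is what \cite{KY} charges for the projection in just one of its $O(r)$ rescalings per digit.

Next, consider the orthant and products of second-order cones. Theorem \ref{thm:det} removes all terms other than $d^\omega$ from the deterministic bounds. These terms matter only when $\omega$ is small enough.

Finally, consider the semidefinite cone with $m=n^a$. If $a>3/2$, then $n^4$ and $m^{\omega-1}n^2$ are smaller than $mn^{5/2}$ and $\sqrt n\,m^\omega$, respectively, by the factor $n^{a-3/2}$. If $a<2$, they are also polynomially smaller than $n^{4.5}$ and $n^{2\omega}$. So for $3/2<a<2$, we improve on both interior-point bounds whatever the value of $\omega$. For $m=\Theta(n^2)$, our cost is $m^\omega$ for every $\omega$, whereas \cite{HJSTZ} attains this only for $\omega\ge9/4$. Adding $O(n^2)$ linear inequalities, as in doubly nonnegative programming, leaves our cost at $n^{2\omega}$, although it raises the rank of the cone to order $n^2$.

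\section{Concluding remarks}\label{sec:end}

We have shown that projection and rescaling solves the feasibility problem over any symmetric cone, to accuracy $\varepsilon$, at the expected cost of $O(\log(d/\varepsilon))$ multiplications of matrices of order $d$. For products of cones of bounded rank, no randomness is needed. The results have the following limits.
\begin{itemize}
\item They count exact real operations. We have not analyzed rounding errors or bit complexity, we have not optimized the large constants, and we report no numerical experiments.
\item The term $d^2$ dominates when $m$ is small. We obtain no improvement for semidefinite problems with $m\le n^{3/2}$, or over the bound $\tilde O(md+m^{2.5})$ per digit for linear programs with $d\ge m^{5/4}$ \cite{BLLSSSW}. We do not know whether this term can be removed for all symmetric cones.
\item The deterministic bound contains the factor $r_{\max}$. We do not know whether the semidefinite case can be solved deterministically in matrix multiplication time for every $\omega$.
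\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{AC} N.~Ailon and B.~Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.} 39 (2009).
\bibitem{BCL} K.~Ball, E.~A.~Carlen and E.~H.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115 (1994).
\bibitem{vdB} J.~van den Brand. A deterministic linear program solver in current matrix multiplication time. \emph{SODA} (2020).
\bibitem{BLLSSSW} J.~van den Brand, Y.~T.~Lee, Y.~P.~Liu, T.~Saranurak, A.~Sidford, Z.~Song and D.~Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. \emph{STOC} (2021).
\bibitem{Chubanov} S.~Chubanov. A polynomial projection algorithm for linear feasibility problems. \emph{Math. Program.} 153 (2015).
\bibitem{CLS} M.~B.~Cohen, Y.~T.~Lee and Z.~Song. Solving linear programs in the current matrix multiplication time. \emph{J. ACM} 68 (2021).
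\bibitem{DVZ} D.~Dadush, L.~A.~V\'egh and G.~Zambelli. Rescaling algorithms for conic feasibility. \emph{Math. Oper. Res.} 45 (2020).
\bibitem{DDH} J.~Demmel, I.~Dumitriu and O.~Holtz. Fast linear algebra is stable. \emph{Numer. Math.} 108 (2007).
\bibitem{DGHL} J.~Demmel, L.~Grigori, M.~Hoemmen and J.~Langou. Communication-optimal parallel and sequential QR and LU factorizations. \emph{SIAM J. Sci. Comput.} 34 (2012).
\bibitem{FK} J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.
\bibitem{GLS} A.~J.~Grove, N.~Littlestone and D.~Schuurmans. General convergence results for linear discriminant updates. \emph{Mach. Learn.} 43 (2001).
\bibitem{HR} R.~Hoberg and T.~Rothvoss. An improved deterministic rescaling for linear programming algorithms. \emph{IPCO} (2017).
\bibitem{HJSTZ} B.~Huang, S.~Jiang, Z.~Song, R.~Tao and R.~Zhang. Solving SDP faster: a robust IPM framework and efficient implementation. \emph{FOCS} (2022).
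\bibitem{JKLPS} H.~Jiang, T.~Kathuria, Y.~T.~Lee, S.~Padmanabhan and Z.~Song. A faster interior point method for semidefinite programming. \emph{FOCS} (2020).
\bibitem{JKZ} S.~Jiang, R.~Kyng and G.~Z\"ocklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026).
\bibitem{JSWZ} S.~Jiang, Z.~Song, O.~Weinstein and H.~Zhang. A faster algorithm for solving general LPs. \emph{STOC} (2021).
\bibitem{KY} S.~Kanoh and A.~Yoshise. A new extension of Chubanov's method to symmetric cones. arXiv preprint (2021, revised 2023).
\bibitem{KT} T.~Kitahara and T.~Tsuchiya. An extension of Chubanov's polynomial-time linear programming algorithm to second-order cone programming. \emph{Optim. Methods Softw.} 33 (2018).
\bibitem{LKMT} B.~F.~Louren\c{c}o, T.~Kitahara, M.~Muramatsu and T.~Tsuchiya. An extension of Chubanov's algorithm to symmetric cones. \emph{Math. Program.} 173 (2019).
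\bibitem{NY} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{PS} J.~Pe\~na and N.~Soheili. Solving conic systems via projection and rescaling. \emph{Math. Program.} 166 (2017).
\bibitem{Roos} K.~Roos. An improved version of Chubanov's method for solving a homogeneous feasibility problem. \emph{Optim. Methods Softw.} 33 (2018).
\bibitem{SA} S.~H.~Schmieta and F.~Alizadeh. Extension of primal-dual interior point algorithms to symmetric cones. \emph{Math. Program.} 96 (2003).
\bibitem{Schonhage} A.~Sch\"onhage. Unit\"are Transformationen gro{\ss}er Matrizen. \emph{Numer. Math.} 20 (1973).
\bibitem{Tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{WY} M.~Wei and G.~Ye. Solving second-order cone programs deterministically in matrix multiplication time. Preprint (2023).
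\end{thebibliography}

\end{document}
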